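\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\title{Nearly tight bounds on the worst-case capacity of communicating the sum of sources within a deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider networks of two-way links, each of unit capacity and unit delay, in which $m$ sources generate symbols over a finite abelian group and $n$ terminals must recover their sum within a deadline. Let $D$ be the largest source-terminal distance and let $M=\min\{m,n\}$. With delay $3D$, rate $1$ is always achievable. For delay $\alpha D$, with $\alpha\in[1,3)$ fixed, we show that the worst-case capacity is $M^{-1/r}$, where $r=\lfloor 2/(3-\alpha)\rfloor$, up to a factor $O(\log M)$. The optimal exponent is thus a staircase with steps at $\alpha=2,7/3,5/2,\ldots$, and $3$ is the smallest delay factor that guarantees a constant rate. The lower bound needs only adding and copying. The upper bound holds for all codes, linear or not, of any block length.
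\end{abstract}

\section{Introduction}

For a single source, network coding achieves the min-cut bound however many terminals there are \cite{acly}. This fails when several terminals want the sum of several sources. Directed acyclic networks with this demand are called \emph{sum-networks}. A path between every source and every terminal guarantees rate $1$ if there are at most two sources or at most two terminals \cite{ram}, but not if there are three of each \cite{rl,rd}. Rai, Dey and Shenvi \cite{rds} studied what rate such connectivity does guarantee for $m$ sources and $n$ terminals, and proved the lower bound $2/\min\{m,n\}$. Connected sum-networks of arbitrarily small capacity are now known; see \cite{tr} and the references there.

When the links are two-way, the loss of rate seems to disappear, because one node can collect the sum and broadcast it. The rate in this setting has been studied recently under the name all-reduce \cite{zs}. But collecting and broadcasting takes time. If every source is within distance $D$ of every terminal, it can take $3D$ steps, although every source could reach every terminal in $D$ steps. Under a deadline, information flows in the time-expanded graph, which is again acyclic. So the question of \cite{rds} returns in a quantitative form: what rate does connectivity within distance $D$ guarantee when the allowed delay is $\alpha D$?

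In this paper we answer this question for every fixed $\alpha\ge1$, up to a logarithmic factor. Put $M=\min\{m,n\}$. For $\alpha<2$ the guaranteed rate is about $1/M$, as in the bound of \cite{rds}. It jumps to about $M^{-1/2}$ at $\alpha=2$, to about $M^{-1/3}$ at $\alpha=7/3$, and in general to about $M^{-1/r}$ at $\alpha=3-2/r$. Between these points, extra delay does not improve the exponent.

Delay has been considered before in several related problems. Our model is the hard-deadline model used for unicast by Wang and Chen \cite{wc}. Bounds on the time needed to compute functions over networks are given in \cite{xr,cllr}. Hendrickx et al.\ \cite{hjov} found a graph of diameter $2$ on which scalar linear iterations need $3$ steps to compute the average at all nodes.

The closest work in technique is on a different problem. Backurs et al.\ \cite{brsvw} proved conditional lower bounds on the time needed to approximate the largest distance between two sets of nodes, and the ratios $3-2/r$ appear there too. Our networks are modelled on their layered graphs, in which a word is rewritten one letter at a time while a short label stays fixed. Their graphs are designed to hide a distant pair. In ours all source-terminal pairs are close, and the obstruction is proved by an entropy argument. One step of that argument is a rank bound of the kind used in \cite{tr}. Our codes use sampling at geometrically spaced densities, as in \cite{tz}, together with a separated set of terminals. As a by-product they give an approximation algorithm whose exponent matches the conditional bound of \cite{brsvw} for every $r$.

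Section~\ref{sec:model} gives the model. Section~\ref{sec:cap} states and proves the bounds, and Section~\ref{sec:disc} summarizes them and lists what remains open.

\section{System model and definitions}
\label{sec:model}

A network $\cN$ is a finite undirected graph with a set of $m$ source nodes and a set of $n$ terminal nodes. Each edge consists of two opposite error-free \emph{links}. Every node, including a source or a terminal, may act as a relay. We write $d(u,v)$ for the distance between two nodes and
\[
D=D(\cN)=\max\{d(s,t): s\text{ a source},\ t\text{ a terminal}\},
\]
which is assumed finite. The alphabet is a nontrivial finite abelian group $G$. We write $[q]=\{1,\ldots,q\}$.

In a $(k,l)$ \emph{code with delay} $\delta$, each source generates a block in $G^k$ at each time $\tau=0,1,2,\ldots$. At each time $\tau$, each node sends an element of $G^l$ on each outgoing link, and it arrives at time $\tau+1$. This element may be any function of everything the node has generated or received up to time $\tau$. The function may depend on $\tau$ and on the whole network. In particular, blocks generated at different times may be mixed. By time $\tau+\delta$, every terminal must recover the sum of the blocks generated at time $\tau$.

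The \emph{rate} of the code is $k/l$, and the \emph{capacity} $C(\cN,\delta)$ is the supremum of the rates of codes with delay $\delta$. For $\alpha\ge1$, the \emph{worst-case capacity} is
\[
C^*(m,n,\alpha)=\inf_{\cN}\,C\bigl(\cN,\lfloor\alpha D(\cN)\rfloor\bigr),
\]
where $\cN$ ranges over all networks with $m$ sources and $n$ terminals.

Our codes are built from \emph{adding schemes}. Such a scheme handles one symbol from each source, available at time $0$. Each symbol that a node sends or outputs is a sum of some symbols that it already holds. Each source symbol must reach each terminal's output through exactly one chain of such operations. The \emph{load} of a link is the total number of symbols sent on it. We use two simple facts.

First, suppose that a random adding scheme, with finitely many outcomes, has delay at most $\delta$ and expected load at most $L$ on every link. Then $C(\cN,\delta)\ge1/L$. Indeed, for any $\epsilon>0$, rational approximation of the probabilities gives a list of $k$ schemes with total load at most $k(L+\epsilon)$ on every link. Use the $i$-th scheme for the $i$-th symbol of a block, and start a new copy of the list at every time. Each link then carries at most $k(L+\epsilon)$ symbols per step.

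Second, an adding scheme can be reversed. Replace a symbol sent from $u$ to $v$ at time $\tau$ by one sent from $v$ to $u$ at time $\delta-\tau-1$, and reverse all dependencies. This gives an adding scheme with sources and terminals interchanged, the same delay, and the same loads on the opposite links. It is a special case of the reversal of linear codes in \cite{rd}.

\section{Capacity within a deadline}
\label{sec:cap}

The main result is the following.

\begin{theorem}
\label{th:main}
Let $M=\min\{m,n\}\ge2$. If $\alpha\ge3$, then $C^*(m,n,\alpha)=1$. If $1\le\alpha<3$ and $r=\lfloor2/(3-\alpha)\rfloor$, then
\[
\frac{1}{r\,(M^{1/r}+3)}\;\le\;C^*(m,n,\alpha)\;\le\;c(\alpha)\,\frac{\ln M}{M^{1/r}},
\]
where $c(\alpha)$ depends only on $\alpha$.
\end{theorem}

The definition of $r$ is equivalent to
\begin{equation}
\label{eq:range}
3-\frac2r\;\le\;\alpha\;<\;3-\frac2{r+1}=\frac{3r+1}{r+1}.
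\end{equation}

\subsection{The case of $\alpha\ge3$}

This case is the usual collect-and-broadcast argument. Take a shortest-path tree rooted at a terminal $t$. Adding along the tree brings the sum to $t$ by time $D$. Every terminal is within distance $2D$ of $t$, so the opposite links of the tree deliver the sum to all terminals by time $3D$. Each link has load at most $1$.

Conversely, take a star whose leaves are the $m+n$ sources and terminals. Any $K$ consecutive blocks of a source must cross its only outgoing link within $K+\delta$ steps, so $kK\le l(K+\delta)$. Letting $K\to\infty$ gives $C^*(m,n,\alpha)\le1$ for every $\alpha$.

\subsection{The case of $\alpha<3$: the lower bound}

The idea is to merge nearby sources before sending, and to serve only a well-separated set of terminals directly. Both steps cost delay. Sources in dense regions spend the spare delay on the first step, and sources in sparse regions spend it on the second.

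\begin{theorem}
\label{th:lower}
For every network and every integer $r\ge1$,
\[
C\bigl(\cN,\lfloor(3-2/r)D\rfloor\bigr)\;\ge\;\frac1{r\,(M^{1/r}+3)}.
\]
\end{theorem}

\begin{proof}
We construct a random adding scheme. By reversal we may assume $M=m$. Put $\lambda=m^{1/r}$ and $\rho_j=jD/r$.

We divide the sources into classes in rounds $j=r-1,r-2,\ldots,0$. In round $j$, form a set $R_j$ by picking each unassigned source independently with probability $\lambda^{-j}$. Assign to class $j$ all unassigned sources within distance $2\rho_j$ of $R_j$. Round $0$ picks all remaining sources, so every source gets a class.

Let $N_j(u)$ be the number of members of $R_j$ within distance $\rho_{j+1}$ of a node $u$. We claim that
\begin{equation}
\label{eq:sparse}
\mathbb{E}\,N_j(u)\le\lambda .
\end{equation}
For $j=r-1$ this follows from $\mathbb{E}|R_{r-1}|=\lambda$. For $j<r-1$, suppose that just before round $j+1$ there are $x$ unassigned sources within distance $\rho_{j+1}$ of $u$. They are within distance $2\rho_{j+1}$ of each other. So if any of them is picked in round $j+1$, all of them are assigned. The expected number left is therefore at most
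\[
x\bigl(1-\lambda^{-(j+1)}\bigr)^x\le\lambda^{j+1}.
\]
Each of those left enters $R_j$ with probability $\lambda^{-j}$, which proves \eqref{eq:sparse}.

We now deliver the sum of a nonempty class $j$ to all terminals. Put $\theta=\lfloor2\rho_j\rfloor$ and $\sigma=D-\rho_{j+1}\ge0$. Let $T_j$ be a maximal set of terminals whose pairwise distances exceed $2\sigma$. The balls of radius $\sigma$ around the members of $T_j$ are disjoint, and every terminal is within distance $2\sigma$ of $T_j$.

\begin{enumerate}
\item Add the symbols of class $j$ along a shortest-path forest rooted at $R_j$. By time $\theta$, each $s\in R_j$ holds a value $Y_s$, and these values add up to the sum of the class.

\item For each $s\in R_j$, every node $u$ with $d(s,u)\le\rho_{j+1}$ sends $Y_s$ on all its outgoing links at time $\theta+d(s,u)$.

\item For each $s\in R_j$ and $t\in T_j$, fix a shortest path from $s$ to $t$. Let $v=v(s,t)$ be its first node with $d(v,t)\le\sigma$. If $v\ne s$, its predecessor $u$ satisfies $d(s,u)<D-\sigma=\rho_{j+1}$. So in all cases $v$ holds $Y_s$ by time
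\[
\theta+d(s,v)\le\theta+D-d(v,t).
\]
In the ball of radius $\sigma$ around $t$, take a shortest-path tree rooted at $t$. At time $\theta+D-d(w,t)$, each node $w$ of this tree adds the values received from its children and the $Y_s$ with $v(s,t)=w$. If $w\ne t$, it sends the result to its parent. Each $Y_s$ is counted exactly once, so $t$ has the sum of the class at time $\theta+D$.

\item Copy this sum to all terminals along a shortest-path forest rooted at $T_j$.
\end{enumerate}

The last step ends at an integer time that is at most
\[
2\rho_j+D+2(D-\rho_{j+1})=(3-2/r)D.
\]
Steps 1, 3 and 4 each put load at most $1$ on a link; for step 3 this is because the balls are disjoint. Step 2 puts load $N_j(u)$ on each link leaving $u$. All classes are handled simultaneously, and each terminal adds their sums. By \eqref{eq:sparse}, every link has expected load at most $r(\lambda+3)$.
\end{proof}

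\subsection{The case of $\alpha<3$: a family of networks}

Fix integers $r\ge1$, $q>r$ and $\Delta\ge1$, and let $m,n\ge q^r$. A \emph{word} is an element of $[q]^r$. Give each source and each terminal a word, so that every word occurs among the sources and also among the terminals.

A \emph{pattern} $p$ declares each position $j\in[r]$ to be either \emph{plain} or \emph{split}. For each split position it also specifies a set $A_j(p)\subseteq[q]$. The pattern \emph{serves} a pair of words $(a,b)$ if
\[
a_j=b_j\ \text{ at plain positions},\qquad
a_j\in A_j(p),\ b_j\notin A_j(p)\ \text{ at split positions}.
\]
Choose a random pattern by making each position, independently, plain with probability $1/5$ and otherwise split with a uniformly random set. It serves any given pair with probability $5^{-r}$. By a union bound over the $q^{2r}$ pairs, there is a family $\cP$ that serves every pair and has
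\begin{equation}
\label{eq:patterns}
|\cP|\le 2r\,5^r\ln q+1 .
\end{equation}

For $0\le i\le r$, say that a word $z$ \emph{fits} $(p,i)$ if, at each split position $j$, we have $z_j\notin A_j(p)$ when $j\le i$ and $z_j\in A_j(p)$ when $j>i$. Apart from its sources and terminals, the network $\cN_{r,q,\Delta}$ has the following parts for each $p\in\cP$.

\begin{itemize}
\item \emph{Gates.} For each $j\in[r]$ and each word $z$ there is a gate $g(p,j,z)$. It is a single edge between an \emph{entry} node and an \emph{exit} node. If position $j$ is split in $p$, then words that differ only at position $j$ name the same gate, and we call the gate split. Otherwise we call it plain.

\item \emph{Segments.} For each $0\le i\le r$ and each word $z$ that fits $(p,i)$, there is a segment $(p,i,z)$. It is a path of length $\Delta$, with new internal nodes, from the exit of $g(p,i,z)$ to the entry of $g(p,i+1,z)$. For $i=0$ it starts instead at a source with word $z$, with one copy for each such source. For $i=r$ it ends instead at a terminal with word $z$, with one copy for each such terminal.
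\end{itemize}

If $p$ serves $(a,b)$, then the word $(b_1,\ldots,b_i,a_{i+1},\ldots,a_r)$ fits $(p,i)$ for every $i$. The corresponding segments are joined by gates into a path from any source with word $a$ to any terminal with word $b$. No source-terminal path is shorter, so
\begin{equation}
\label{eq:D}
D(\cN_{r,q,\Delta})=(r+1)\Delta+r .
\end{equation}

Sources have \emph{level} $0$, both nodes of $g(p,j,z)$ have level $j$, and terminals have level $r+1$. Internal nodes of segments have no level. The nodes of a gate or segment inherit its pattern and its word, with letter $j$ left blank at a split gate of level $j$. The construction gives the following properties of any walk.

\begin{itemize}
\item The pattern can change only at a source or a terminal.
\item Letter $j$ of the word can change only at a node of a split gate of level $j$.
\item The level changes by one at a time, and each change takes at least $\Delta$ steps.
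\item The gates of level $j$ form a cut, with all lower levels on the entry side and all higher levels on the exit side.
\end{itemize}

A \emph{timed walk} is a walk whose links are used at strictly increasing nonnegative times. A \emph{crossing} is a use of the link from the entry of a gate to its exit at a particular time. A crossing of level $j$ is \emph{early} if its time is less than $3j\Delta$.

Let $\beta$ be a string over $[q]$ of length at most $r$. A gate $g(p,j,z)$ with $j\le|\beta|$ \emph{matches} $\beta$ if $z_i=\beta_i$ for all $i<j$ and, in addition,
\[
z_j=\beta_j\ \text{ if the gate is plain},\qquad
\beta_j\notin A_j(p)\ \text{ if it is split}.
\]
Let $W(\beta)$ be the set of early crossings of gates that match $\beta$. The next lemma shows that avoiding $W(\beta)$ takes a long time.

\begin{lemma}
\label{lem:time}
Let $1\le j\le j'\le r+1$ and $\beta\in[q]^{j-1}$. Suppose that a timed walk starts at a source, avoids $W(\beta)$, visits level $j'$, and ends by time $\tau$ at a node of level $j$ whose word begins with $\beta$. Then
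\[
\tau\ge(2j'+j-2)\Delta .
\]
\end{lemma}

\begin{proof}
Let $i\le j$ be the lowest level visited from the first visit to level $j'$ onwards. If $i\le1$, the walk goes from level $0$ to $j'$, then to $i$, and then to $j$. This needs at least $2j'+j-2$ changes of level, and we are done.

Let $i\ge2$ and put $h=i-1$. Consider the last crossing of level $h$ on the walk, say at a gate $g$ with pattern $p$. We show that $g$ matches $\beta$.

After this crossing the walk stays on the exit side of level $h$. So letters $1,\ldots,h-1$ never change again, and those of $g$ agree with $\beta$. Now consider the last visit to level $h$. By the choice of $i$, it comes before the first visit to level $j'$. Hence no source or terminal is visited between the crossing and this last visit, and the pattern is still $p$. The walk then runs through a segment $(p,h,z')$ and never returns to level $h$, so $z'_h=\beta_h$. If $g$ is split, then $\beta_h\notin A_h(p)$ because $z'$ fits $(p,h)$. If $g$ is plain, then letter $h$ has not changed since the crossing, so letter $h$ of $g$ is $\beta_h$. Thus $g$ matches $\beta$.

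Since the walk avoids $W(\beta)$, this crossing occurs at time $3(i-1)\Delta$ or later. Afterwards the walk goes from level $i-1$ to $j'$, then to $i$, and then to $j$. Therefore
\[
\tau/\Delta\;\ge\;3(i-1)+(j'-i+1)+(j'-i)+(j-i)\;=\;2j'+j-2. \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:walks}
\emph{(a)} Every timed walk from a source that reaches a terminal with word $b$ before time $(3r+1)\Delta$ uses a crossing in $W(b)$.

\emph{(b)} Let $g=g(p,j,z)$ and $\beta=(z_1,\ldots,z_{j-1})$. Suppose that a timed walk from a source with word $a$ avoids $W(\beta)$ and reaches the entry of $g$ before time $3j\Delta$. Then $a_i=z_i$ for all $i>j$. Moreover, $a_j=z_j$ if $g$ is plain, and $a_j\in A_j(p)$ if $g$ is split.
\end{lemma}

\begin{proof}
Part (a) is Lemma~\ref{lem:time} with $j=j'=r+1$.

For (b), Lemma~\ref{lem:time} with $j'=j+1$ shows that the walk never goes above level $j$. So the letters after position $j$ do not change. The walk first reaches level $j$ through a segment $(p',j-1,z')$ with $z'_j=a_j$. It cannot return to level $0$ afterwards, since that would require $3j$ changes of level in all. So the pattern does not change again, and $p'=p$. If $g$ is split, then $a_j\in A_j(p)$ because $z'$ fits $(p,j-1)$. If $g$ is plain, then letter $j$ never changes, so $a_j=z_j$.
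\end{proof}

\subsection{The case of $\alpha<3$: the upper bound}

We reveal the word of a terminal one letter at a time. At each stage, groups of sources are merged $q$ at a time. Unless the gates carry many symbols, the sums of the merged groups remain almost as uncertain as the sums before merging.

\begin{theorem}
\label{th:upper}
For every nontrivial finite abelian group $G$ and every $\delta<(3r+1)\Delta$,
\[
C(\cN_{r,q,\Delta},\delta)\;\le\;\frac{3r^2\Delta\,|\cP|}{q-r}.
\]
\end{theorem}

\begin{proof}
Take any $(k,l)$ code with delay $\delta$. For each word $a$, select one source with that word, and let $X_a$ be its block at time $0$. Let the $X_a$ be independent and uniform on $G^k$, and fix all other blocks to constants. We measure entropy in units of $k\log|G|$, so that $H(X_a)=1$.

We use the following fact, which is immediate by induction on time. For any set $W$ of crossings, everything a node knows at time $\tau$ is determined by the vectors sent on $W$ and by those $X_a$ whose source can reach the node by time $\tau$ along a timed walk avoiding $W$.

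For a string $\gamma$ of length at most $r$, let $Z_\gamma$ be the tuple of all $X_a$ such that $a$ ends with $\gamma$, and let $\Sigma_\gamma$ be their sum. For $\beta\in[q]^j$, let $F(\beta)$ consist of the vectors sent on $W(\beta)$, together with all $X_a$ such that $a_i=\beta_i$ for some $i\le j$. Define
\[
e_j=\frac1{q^r}\sum_{\beta\in[q]^j}\ \sum_{\gamma\in[q]^{r-j}}H\bigl(\Sigma_\gamma\mid F(\beta)\bigr),
\qquad
\mu=3r\Delta\,|\cP|\,\frac lk .
\]
Clearly $e_0=1$. By Lemma~\ref{lem:walks}(a), $F(b)$ determines the output of a terminal with word $b$, so $e_r=0$. We prove by induction on $j$ that
\begin{enumerate}
\item[(i)] for each $\beta\in[q]^j$, the tuples $Z_\gamma$, $\gamma\in[q]^{r-j}$, are conditionally independent given $F(\beta)$;
\item[(ii)] $e_j\ge e_{j-1}-(1+\mu)/q$ if $j\ge1$.
\end{enumerate}

Statement (i) is clear for $j=0$. Let $j\ge1$, fix $\beta\in[q]^{j-1}$, and write $F=F(\beta)$. For $\gamma\in[q]^{r-j}$, consider the gates of level $j$ whose words begin with $\beta$ and end with $\gamma$. Let $U_\gamma$ be the tuple of vectors sent in the early crossings of the split gates among them. There is at most one such gate for each pattern, and each has at most $3r\Delta$ early crossings. So
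\begin{equation}
\label{eq:U}
H(U_\gamma)\le\mu .
\end{equation}

For a letter $c\in[q]$, let $U_{c,\gamma}$ be the part of $U_\gamma$ that comes from patterns with $c\notin A_j(p)$, that is, from gates that match $\beta c$. By Lemma~\ref{lem:walks}(b),
\begin{equation}
\label{eq:local}
U_{c,\gamma}\ \text{ is a function of $F$ and }(Z_{c'\gamma})_{c'\ne c}.
\end{equation}
By the same lemma, the early vectors on those plain gates under consideration that match $\beta c$ are functions of $F$ and $Z_{c\gamma}$. Hence knowing $F(\beta c)$ is equivalent to knowing $F$ and the pairs
\[
(Z_{c\gamma},U_{c,\gamma}),\qquad \gamma\in[q]^{r-j}.
\]
Given $F$, the pair with index $\gamma$ is a function of $Z_\gamma$ alone, and the $Z_\gamma$ are independent by induction. Independent variables remain independent after conditioning on a separate function of each. This proves (i). It also shows that
\[
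H\bigl(\Sigma_\gamma\mid F(\beta c)\bigr)=H(\Sigma_\gamma\mid F,Z_{c\gamma},U_{c,\gamma}).
\]

Fix $\gamma$ and put $Q_c=\Sigma_\gamma-\Sigma_{c\gamma}=\sum_{c'\ne c}\Sigma_{c'\gamma}$. By \eqref{eq:local} and the induction hypothesis, $Z_{c\gamma}$ is independent of $(Q_c,U_{c,\gamma})$ given $F$. Therefore
\begin{align*}
H\bigl(\Sigma_\gamma\mid F(\beta c)\bigr)
&=H(Q_c\mid F,Z_{c\gamma},U_{c,\gamma})\\
&=H(Q_c\mid F,U_{c,\gamma})\;\ge\;H(Q_c\mid F,U_\gamma).
\end{align*}
The conditioning in the last term no longer depends on $c$. Also, $Q_1,\ldots,Q_q$ and the single block $\Sigma_\gamma$ together determine $\Sigma_{1\gamma},\ldots,\Sigma_{q\gamma}$. Summing over $c$ and using \eqref{eq:U}, we get
\begin{align*}
\sum_{c\in[q]}H\bigl(\Sigma_\gamma\mid F(\beta c)\bigr)
&\ge H(Q_1,\ldots,Q_q\mid F)-\mu\\
&\ge H(\Sigma_{1\gamma},\ldots,\Sigma_{q\gamma}\mid F)-1-\mu\\
&=\sum_{c\in[q]}H\bigl(\Sigma_{c\gamma}\mid F(\beta)\bigr)-1-\mu ,
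\end{align*}
where the last step again uses the induction hypothesis. Summing over the $q^{r-1}$ pairs $(\beta,\gamma)$ and dividing by $q^r$ proves (ii).

It follows that $0=e_r\ge1-r(1+\mu)/q$. So $\mu\ge(q-r)/r$, which is the stated bound on $k/l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The case $\alpha\ge3$ was treated above. For $\alpha<3$, the lower bound follows from Theorem~\ref{th:lower} and \eqref{eq:range}.

For the upper bound, \eqref{eq:range} allows us to choose $\Delta$, depending only on $\alpha$, such that
\[
\alpha\bigl((r+1)\Delta+r\bigr)<(3r+1)\Delta .
\]
Let $q=\lfloor M^{1/r}\rfloor$. If $q\ge2r$, then $q-r\ge M^{1/r}/4$. So Theorem~\ref{th:upper}, with \eqref{eq:patterns} and \eqref{eq:D}, gives
\[
C^*(m,n,\alpha)\le\frac{12r^2\Delta\,(2\cdot5^r\ln M+1)}{M^{1/r}} .
\]
If $q<2r$, then $M^{1/r}<2r$, and the bound follows from $C^*\le1$ by enlarging $c(\alpha)$.
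\end{proof}

The upper bound does not depend on zero-error decoding. Suppose that all blocks are independent and uniform, and that each terminal errs with probability at most $1/10$ on each sum. In the proof of Theorem~\ref{th:upper}, select one terminal for each word. Fix the other blocks so that the average error of these terminals is at most $1/10$. Fano's inequality then gives $e_r<3/5$. So for $q>5r/2$ the bound holds with $2q/5-r$ in place of $q-r$.

\subsection{A by-product: approximating $D$}

Backurs et al.\ \cite[Theorem 5]{brsvw} proved the following under the Strong Exponential Time Hypothesis. For every $r\ge1$, distinguishing $D\le r+1$ from $D\ge3r+1$ in sparse unweighted undirected graphs with $N$ nodes requires time $N^{1+1/r-o(1)}$. They gave algorithms with ratios $2$ and $3$. The construction in Theorem~\ref{th:lower} attains their exponent for every ratio in the range \eqref{eq:range}.

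\begin{proposition}
Fix $r\ge1$. Given a connected unweighted undirected graph with $N$ nodes and $E$ edges, and its sets of sources and terminals, one can compute an integer $D'$ with $D'\le D\le(3-2/r)D'$ in expected time $O\bigl(E(M^{1/r}+\log N)\log N\bigr)$.
\end{proposition}

\begin{proof}
By symmetry assume $M=m$. For a guess $D'$, construct the sets $R_j$ and $T_j$ of Theorem~\ref{th:lower} with $D'$ in place of $D$. Test whether $d(s,t)\le D'$ for all $j$, all $s\in R_j$ and all $t\in T_j$. If the test fails, then $D>D'$. If it passes, the triangle inequality gives $D\le(3-2/r)D'$. Binary search finds a passing guess $D'$ such that $D'=0$ or the guess $D'-1$ failed. It remains to bound the time of one test.

Each class is found by one breadth-first search. We build $T_j$ greedily in random order, as in \cite{ehs}. Repeatedly add a uniformly random terminal that is farther than $2\sigma$ from the current set, and update the distances to the set by a search that expands only nodes whose distance decreases. Whenever the distance of a node $v$ decreases, the new terminal is uniform among the eligible terminals that would have decreased it. So the number of such terminals is at least halved with probability at least $1/2$. Each node is therefore expanded $O(\log N)$ times in expectation.

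One more search labels each node within distance $\sigma$ of $T_j$ by its unique nearby member $t$ and its distance to $t$. For each $s\in R_j$, search the ball of radius $\rho_{j+1}$ around $s$ and the edges leaving it. Count the distinct labels $t$ met at nodes $v$ with $d(s,v)+d(v,t)\le D'$. By the argument in step 3 of Theorem~\ref{th:lower}, these are exactly the $t\in T_j$ with $d(s,t)\le D'$. The test passes if and only if every count equals $|T_j|$. The proof of \eqref{eq:sparse} is valid for any guess, so these searches take expected time $O(\lambda E)$ in total.
\end{proof}

\section{Discussion}
\label{sec:disc}

Table~\ref{tab} summarizes the bounds. Since the lower bounds come from adding schemes, general network coding improves the worst-case rate by at most a factor $O(\log M)$ for each fixed $\alpha$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
Delay $\alpha D$ & Lower bound & Upper bound\\
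\hline
$1\le\alpha<2$ & $\Omega(M^{-1})$ & $O(M^{-1}\log M)$\\
$2\le\alpha<7/3$ & $\Omega(M^{-1/2})$ & $O(M^{-1/2}\log M)$\\
$7/3\le\alpha<5/2$ & $\Omega(M^{-1/3})$ & $O(M^{-1/3}\log M)$\\
$3-\frac2r\le\alpha<3-\frac2{r+1}$ & $\Omega(M^{-1/r})$ & $O(M^{-1/r}\log M)$\\
$\alpha\ge3$ & $1$ & $1$\\
\hline
\end{tabular}
\caption{Bounds on the worst-case capacity $C^*(m,n,\alpha)$, with $M=\min\{m,n\}$. The implied constants depend only on $\alpha$.}
\label{tab}
\end{table}

The networks in the upper bound are small: for fixed $\alpha$ they have $O((m+n)\log M)$ nodes and edges. Their low capacity comes from having to count each source exactly once. On the same networks, the maximum of the source symbols, in any ordering of the alphabet, can be delivered at rate $1$ with delay $D$. Each node simply forwards towards the terminals the largest symbol that has just arrived.

Two questions remain open. The first is the factor $\log M$ between the bounds, which comes from the number of patterns in \eqref{eq:patterns}. The second concerns higher connectivity. We have assumed only one short path for each source-terminal pair, and we do not know how the guaranteed rate grows when every pair has many edge-disjoint paths of length at most $D$.

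\end{document}
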